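\documentclass[epj,final]{svjour}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Rank Statistics of the LCS Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Geometric Law for the Bernoulli Matching model and for
Random Permutations}
\institute{}

\abstract{Given an $N\times N$ array of matches, the LCS graph consists
of the matches which occur in at least one Longest Common Subsequence
(LCS). We ask how many different matches can serve as the $k$-th term
of a LCS, and how they are placed. We answer this exactly, at the level
of disorder averages, for the Bernoulli Matching model, where each cell
is a match independently with probability $1/S$, $S\ge2$. As
$N\to\infty$ the mean fraction of ranks $k$ with exactly $m$ candidates
tends to $\theta(1-\theta)^{m-1}$, where $\theta=\sqrt S/(2+2\sqrt S)$.
In this limit the gaps between successive candidates are independent,
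with an explicit law. The mean number of vertices of the LCS graph is
asymptotic to $4N/\sqrt S$, and we also compute its mean number of
edges. The estimates are uniform enough in $S$ to cover the longest
increasing subsequences of a uniform permutation of $\nu$ letters.
There the law is $2^{-m}$, the union of all longest increasing
subsequences has mean size $(4+o(1))\sqrt\nu$, and the mean number of
edges is $(5.206\ldots+o(1))\sqrt\nu$. The proofs rest on a cavity
formula for the neighbourhood of the optimal paths, which we derive
from a monotonicity property of the dynamic programming recursion.}

\maketitle

\section{Introduction}
\label{intro}

Consider an $N\times N$ array in which some cells $(ij)$ are marked as
{\it matches}. Write $(ij)\prec(i'j')$ when $i<i'$ and $j<j'$, and call
a {\it chain} any sequence of matches which increases in this order.
When the matches record the coincidences $X_i=Y_j$ between two strings,
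the longest chains are their Longest Common Subsequences (LCS). When
the matches form the graph of a permutation, they are its longest
increasing subsequences. In the Bernoulli Matching model each cell is a
match with probability $1/S$, independently of the others. In all cases
we shall call a longest chain a LCS and denote its length by $L$.

For the Bernoulli Matching model this length is well understood. The
law $L\sim2N/(1+\sqrt S)$ was proved by Sepp\"al\"ainen \cite{Sep}, and
was obtained by a cavity argument by Boutet de Monvel \cite{BdM}. The
fluctuations are of Tracy-Widom type \cite{MN}, as they are for
permutations \cite{BDJ}.

Much less is known about the set of solutions. To study it, \cite{BdM}
introduced the {\it LCS graph}. Its vertices, the {\it LCS matches}, are
the matches lying in some LCS, and its edges are the pairs which are
consecutive in some LCS. A LCS match has the same position $k$, its
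{\it rank}, in every LCS which contains it. Let $l_k$ be the number of
LCS matches of rank $k$, and put
\begin{equation}
X_m=\#\{k:l_k=m\},\qquad \Pi_S(m,N)=E(X_m/L),
\end{equation}
with $0/0=0$. Simulations of random strings in \cite{BdM} indicated
that $\Pi_S(m,N)$ has a limit, but no formula was proposed.

This paper determines the limit, and the size of the LCS graph, in the
Bernoulli Matching model. For fixed $S\ge2$ and $N\to\infty$ we prove
the following.

i) The number of LCS matches of a given rank is geometric. For every
$m\ge1$,
\begin{equation}\label{geom}
\Pi_S(m,N)\to\theta(1-\theta)^{m-1},\qquad
\theta=\frac{\sqrt S}{2(1+\sqrt S)}.
\end{equation}

ii) Let $V_d$ be the number of matches lying in a chain of length at
least $L-d$. For every fixed integer $d\ge0$,
\begin{equation}\label{vert}
E(V_d)\sim\Big(2+d+\frac d{\sqrt S}\Big)^2\frac N{\sqrt S}.
\end{equation}
In particular the mean number of vertices of the LCS graph is
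asymptotic to $4N/\sqrt S$.

iii) The LCS matches of a given rank are incomparable for $\prec$, so
they can be listed from north-west to south-east. Call $(s,t)$ the
{\it gap} from $(ij)$ to $(i+s,j-t)$. The mean fraction of ranks whose
list has exactly the successive gaps $g_1,\dots,g_{m-1}$ tends to
\begin{equation}\label{gaps}
\theta\,K(g_1)\cdots K(g_{m-1}),
\end{equation}
where $K$ has total mass $1-\theta$ and is given by (\ref{U}) below.

iv) The mean number of edges of the LCS graph is asymptotic to
$e_SN/\sqrt S$, where $e_S$ is the series (\ref{eS}).

Our proofs of i), ii) and iv) allow $S$ to grow with $N$. This leads to
the corresponding results for permutations.

v) For a uniform permutation of $\nu\to\infty$ letters and fixed $m,d$,
\begin{equation}\label{perm}
E(X_m/L)\to2^{-m},\qquad E(V_d)\sim(d+2)^2\sqrt\nu.
\end{equation}
The mean number of edges is asymptotic to $e_\infty\sqrt\nu$, where
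\begin{equation}\label{einf}
e_\infty=5+\int_0^\infty\frac{e^{-x}\,dx}{4+x}=5.206\ldots
\end{equation}
Thus the intersection of all longest increasing subsequences, any one
of them, and their union have mean sizes asymptotic to $\sqrt\nu$,
$2\sqrt\nu$ and $4\sqrt\nu$ respectively.

The rigorous results known to us on ties between optimal paths give
orders of magnitude. There are exponentially many optimal paths in
directed percolation with finitely many weights \cite{DKNPS}. For first
passage percolation, under suitable assumptions, Nakajima \cite{Nak}
showed that their union and their intersection have mean sizes of
linear order. For permutations, all longest increasing subsequences
have a common scaling limit \cite{DV}, which does not see the
quantities above, and the set of solutions has been explored
numerically \cite{KSH,FM}.

The closest exact result is due to Martin, Sly and Zhang \cite{MSZ}.
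They identified the environment seen from the optimal path for
exponential weights, where that path is unique. They also asked for the
proportion of vertices common to all optimal paths when the weights are
geometric. The case $m=1$ of (\ref{geom}) is the analogue, in mean, for
the present model. We have not found the law (\ref{geom}), or the
constants for the union and for the edges, even as conjectures.

Our method belongs to a familiar circle of ideas. Passage times are
locally close to those of a stationary model \cite{CP,BBS}, and near an
optimal path their profile resembles a random walk near its maximum
\cite{DSV,MSZ}. Since a given cell is a LCS match only with small
probability, we need a comparison with a {\it multiplicative} error. We
obtain it in section \ref{cut} from a monotonicity property, which is
an elementary counterpart of the Gibbs property of non-intersecting
line ensembles \cite{CH}. Section \ref{cavity} turns it into a cavity
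formula. We prove i)--iv) in section \ref{graph} and v) in section
\ref{permutations}.

\section{The increments of the LCS matrix along a cut.}
\label{cut}

From now on $S$ is a real number which may depend on $N$, subject to
$2\le S\le N^{19/10}$. We set
\begin{gather*}
p=1/S,\qquad \tau=\sqrt p,\qquad n=\tau N,\\
\rho=\frac{\tau}{1+\tau},\qquad \sigma=\rho(1-\rho).
\end{gather*}
Thus $n\ge N^{1/20}$ and $\theta=(1-\rho)/2$. Constants and error terms
are uniform in $S$, and $N$ is assumed large.

A quantity is {\it negligible} if it is $O(N^{-k})$ for every $k$. An
event holds {\it with overwhelming probability} (w.o.p.) if its
complement has negligible probability. We write $x\simeq y$ if each of
$x,y$ is at most $1+o(1)$ times the other plus a negligible term,
uniformly in the positions, paths and events involved. For random
objects, $\xi\simeq\xi'$ means that
$P(\xi\in{\cal A})\simeq P(\xi'\in{\cal A})$ for all ${\cal A}$. These
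relations are preserved by averaging, by summing polynomially many
terms, and by adjoining independent variables.

The cell $c=(ij)$ is the unit square with corners $c^-=(i-1,j-1)$ and
$c^+=(i,j)$. We put $\omega_c=1$ if it is a match and $\omega_c=0$
otherwise, and we extend the i.i.d. field $\omega$ to the whole plane.
For lattice points $x\le y$, let $L(x,y)$ be the length of a longest
chain in the rectangle between them. This is also the largest weight of
a path with steps right, up or diagonal, where the diagonal of $c$
weighs $\omega_c$ and the other steps weigh $0$. Define
\begin{gather*}
F(x)=L(0,x),\qquad B(x)=L(x,(N,N)),\\
H(x)=F(x)+B(x).
\end{gather*}
A point $x$ of the square lies on an optimal path if and only if
$H(x)=L$. The LCS matrix $F$ vanishes on the axes and obeys
\begin{multline}\label{rec}
F(i,j)=\max\big(F(i-1,j),\,F(i,j-1),\\
F(i-1,j-1)+\omega_{ij}\big).
\end{multline}
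The {\it increment} of $F$ or $B$ on a horizontal or vertical bond is
its absolute change along that bond, which is $0$ or $1$. A half turn
of the square exchanges $F$ and $B$, so every statement about $F$ has a
counterpart for $B$.

\subsection{A monotonicity property.}

A {\it cut} is a path $\Gamma$ with steps down or right, from the
vertical axis to the horizontal axis. A {\it profile} is a function $f$
on its vertices which vanishes at both ends, increases by $0$ or $1$ at
each right step, and decreases by $0$ or $1$ at each down step. Let
$|f|$ be its number of nonzero increments. {\it We claim that}
\begin{equation}\label{mono}
G_\Gamma(f):=\tau^{-|f|}P(F|_\Gamma=f)
\end{equation}
{\it is a nondecreasing function of $f$ for the pointwise order.}

If $\Gamma$ runs along the axes, all profiles are nonpositive and
$G_\Gamma$ is the indicator of $f=0$, so the claim holds. Every other
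cut is reached by adding cells one at a time. Let $\Gamma'$ be obtained
from $\Gamma$ by replacing $c^-$ with $c^+$. Let $f$ be a profile on
$\Gamma'$, with value $y$ at $c^+$ and values $y_1,y_2$ at the two
neighbours of $c^+$. For $\epsilon=0,1$, let $f_\epsilon$ be the
profile on $\Gamma$ which equals $\min(y_1,y_2,y-\epsilon)$ at $c^-$
and agrees with $f$ elsewhere. Since $\omega_c$ is independent of
$F|_\Gamma$, (\ref{rec}) gives three cases.

a) If $y_1\ne y_2$, then $f_0=f_1$, $|f|=|f_0|$ and $P(f)=P(f_0)$.

b) If $y_1=y_2=y-1$, then $f_0=f_1$, $|f|=|f_0|+2$ and $P(f)=pP(f_0)$.

c) If $y_1=y_2=y$, then $|f|=|f_0|=|f_1|-2$ and
$P(f)=(1-p)P(f_0)+P(f_1)$.

In each case
\[
G_{\Gamma'}(f)=(1-p)G_\Gamma(f_0)+pG_\Gamma(f_1).
\]
Both maps $f\mapsto f_\epsilon$ are nondecreasing, so the claim follows
by induction.

\subsection{Rough bounds on the LCS matrix.}

We need the law of large numbers with a power saving, uniformly in $S$.
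We use the stationary model of \cite{Sep,BEGG} and the exit point
argument of \cite{CG}. {\it There are constants $c_0,C>0$ such that
w.o.p., for all $0\le i,j\le2N$,}
\begin{equation}\label{upper}
F(i,j)\le\rho(i+j)-c_0\tau(i-j)^2/N+n^{0.6},
\end{equation}
{\it and, if moreover $j\ge1$ and $|i-j|\le c_0j$,}
\begin{equation}\label{lower}
F(i,j)\ge\rho(i+j)-C\tau(i-j)^2/j-Cn^{0.8}.
\end{equation}

For $|\alpha|\le1/2$ put
$\rho_\alpha=\tau e^\alpha/(1+\tau e^\alpha)$. Let $F^\alpha\ge F$
solve (\ref{rec}) with $F^\alpha(0)=0$ and with independent Bernoulli
increments on the axes, of mean $\rho_\alpha$ horizontally and
$\rho_{-\alpha}$ vertically. If a cell has increments $(u,v)$ on its
south and west sides, those on its north and east sides are $(u,v)$
when $u\ne v$, $(0,0)$ when $u=v=1$, and $(\omega_c,\omega_c)$ when
$u=v=0$. The odds of $\rho_\alpha$ and $\rho_{-\alpha}$ have product
$p$, so this map preserves the product law. By induction the increments
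along any cut are independent. Hence $F^\alpha(i,j)$ is a sum of two
binomial variables with means $O(n)$, and w.o.p. it is within $n^{0.6}$
of
\begin{multline*}
\phi_\alpha(i,j)=\rho_\alpha i+\rho_{-\alpha}j\\
=\rho(i+j)+\sigma\alpha(i-j)+O(\tau\alpha^2(i+j)).
\end{multline*}
Taking for $\alpha$ a small constant times $(j-i)/N$ gives
(\ref{upper}).

For (\ref{lower}), note that
$\dot\rho_\alpha=\rho_\alpha(1-\rho_\alpha)$. The derivative of
$\ln(\dot\rho_\alpha/\dot\rho_{-\alpha})$ is
$2-2\rho_\alpha-2\rho_{-\alpha}$. As $S\ge2$, this is bounded below by
a positive constant for $|\alpha|\le1/4$. We may therefore choose
$\alpha=O(|i-j|/j)$ with $\partial_\alpha\phi_\alpha(i,j)=0$.

Now $F^\alpha(i,j)=F^\alpha(x)+L(x,(i,j))$ for some $x$ on an axis.
Suppose that $x=(k,0)$ and put $\epsilon=n^{-0.2}$ (on the other axis,
use $-\epsilon$). The bound $F\le F^{\alpha+\epsilon}$, translated to
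each possible $x$, shows that w.o.p.
\begin{multline*}
\phi_\alpha(i,j)-3n^{0.6}\le\rho_\alpha k+\phi_{\alpha+\epsilon}(i-k,j)\\
\le\phi_\alpha(i,j)+Cn\epsilon^2
-(\rho_{\alpha+\epsilon}-\rho_\alpha)k .
\end{multline*}
Thus $\tau k=O(n^{0.8})$, and
$F(i,j)\ge L(x,(i,j))\ge\phi_\alpha(i,j)-O(n^{0.8})$. This proves
(\ref{lower}).

We fix three lengths $w\ll r\ll h$ and a cutoff $A$:
\begin{gather*}
w=\lceil Nn^{-0.99}\rceil,\qquad r=\lceil Nn^{-0.09}\rceil,\\
h=\lceil Nn^{-0.02}\rceil,\qquad A=n^{0.001}.
\end{gather*}
Apply (\ref{upper}) to both $F$ and $B$, and (\ref{lower}) at $(N,N)$.
We find that w.o.p.
\begin{gather}
L=2\rho N+O(n^{0.8})=4\theta n+O(n^{0.8}),\label{length}\\
H(i,j)\ge L-n^{0.8}\ \Longrightarrow\ |i-j|\le r.\label{band}
\end{gather}

\subsection{Resampling the increments.}

{\it Let $\Gamma_0$ be a down-right path in the region $|i-j|\le9r$,
$h/2\le j\le N$, and let $W$ be a set of at most $3w$ of its bonds. Let
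$\eta$ be the vector of increments of $F$ along $\Gamma_0$. Obtain
$\tilde\eta$ by replacing those in $W$ with fresh independent
Bernoulli($\rho$) variables. Then}
\begin{equation}\label{resample}
\eta\simeq\tilde\eta .
\end{equation}

The idea is to use the two sides of $\Gamma_0$ as reservoirs. Extend
$\Gamma_0$ to a cut in which it is preceded by a set $I$ of $r$
horizontal bonds and followed by a set $J$ of $r$ horizontal bonds. Let
$P_t(\eta)$ be the probability that $\eta$ is observed and that the
numbers of ones in $I$ and in $J$ are both within $t$ of $\rho r$.
Since $\tau r^2/h=O(n^{0.84})$, (\ref{upper}) and (\ref{lower}) show
that the last condition holds w.o.p. for $t=T:=n^{0.85}$.

Let $\eta^0$ and $\eta^1$ differ only at one bond $e$, where they equal
$0$ and $1$. We show that for $T\le t\le2T$,
\begin{equation}\label{onestep}
\begin{split}
P_t(\eta^1)&\le(1+\delta)\,\tau P_{t+1}(\eta^0),\\
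\tau P_t(\eta^0)&\le(1+\delta)\,P_{t+1}(\eta^1),
\end{split}
\end{equation}
where $\delta=O(T/\rho r)=O(n^{-0.06})$.

Suppose that $e$ is horizontal. Moving a one from $e$ to an empty bond
of $I$ raises the profile and preserves $|f|$. By (\ref{mono}) it does
not decrease the probability. The same is true of moving a one from $J$
to $e$. Counting the images and preimages of each move gives
\begin{align*}
(r-\rho r-t)P_t(\eta^1)&\le(\rho r+t+1)P_{t+1}(\eta^0),\\
(\rho r-t)P_t(\eta^0)&\le(r-\rho r+t+1)P_{t+1}(\eta^1).
\end{align*}
Suppose that $e$ is vertical. The profile is now raised by erasing a
one at $e$ and a one in $J$, or by creating a one at $e$ and a one in
$I$. These moves change $|f|$ by $-2$ and $+2$, so that
\begin{align*}
(\rho r-t)P_t(\eta^1)&\le\tau^2(r-\rho r+t+1)P_{t+1}(\eta^0),\\
\tau^2(r-\rho r-t)P_t(\eta^0)&\le(\rho r+t+1)P_{t+1}(\eta^1).
\end{align*}
As $\rho/(1-\rho)=\tau$, both cases give (\ref{onestep}).

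Write $\eta=(\xi,\zeta)$, where $\xi$ is the part in $W$. Let
$\tilde\xi$ be the fresh variables, whose law $\pi$ is proportional to
$\tau$ to the power of the number of ones. Put $k=\lceil n^{0.02}\rceil$.
By (\ref{onestep}), the $P_T$-probability that $\xi$ has at least $k$
ones is at most $\binom{3w}{k}(2\tau)^k$. This is negligible, because
$\tau w=O(n^{0.01})$. The same bound holds for $\tilde\xi$. If $\xi$
and $\xi'$ have at most $k$ ones each, at most $2k$ applications of
(\ref{onestep}) give
\[
P_T(\xi,\zeta)\,\pi(\xi')\le(1+\delta)^{2k}P(\xi',\zeta)\,\pi(\xi),
\]
and $k\delta\to0$. So outside a negligible event the law of
$(\xi,\zeta,\tilde\xi)$ is at most $1+o(1)$ times that of
$(\tilde\xi,\zeta,\xi)$. Projecting on the first two coordinates, and
then on the last two, proves (\ref{resample}).

We shall also use a simple property of a Binomial$(w,\rho)$ variable
$Z$:
\begin{equation}\label{shift}
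Z+k\simeq Z\qquad\text{for integers }|k|\le A.
\end{equation}
Indeed $\rho w$ is of order $n^{0.01}$, so w.o.p.
$|Z-\rho w|\le n^{0.006}$. In twice this range the ratio of consecutive
binomial probabilities is $1+O(n^{-0.004})$.

\section{The neighbourhood of the optimal paths and a cavity formula.}
\label{cavity}

\subsection{The cavity formula.}

A point $(i,j)$ is in the {\it bulk} if $|i-j|\le2r$ and
$h\le j\le N-h$. A {\it cavity} is a pair of down-right paths
$\Gamma^-,\Gamma^+$ from a bulk point $z$ to a point $z'$, of length at
most $A/\tau$, with $\Gamma^-$ weakly below $\Gamma^+$. The two paths
may share bonds. The {\it data} $D$ of the cavity are the increments of
$F$ along $\Gamma^-$, those of $B$ along $\Gamma^+$, and the variables
$\omega_c$ between the two paths. From now on $\pi$ denotes the law
under which all these are independent, the increments being
Bernoulli($\rho$) and the $\omega_c$ Bernoulli($p$).

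The rest of the system acts on the cavity through two nonnegative
integers, defined on two horizontal rays:
\begin{align*}
a&=\max_{0\le k\le4r}H(z-(k,0))-H(z),\\
b&=\max_{0\le k\le4r}H(z'+(k,0))-H(z').
\end{align*}
By (\ref{band}), w.o.p. an optimal path either meets one of these rays
or meets $\Gamma^-$ and then $\Gamma^+$. Hence w.o.p.
\begin{equation}\label{split}
L=\max\big(H(z)+a,\ H(z')+b,\ \max_{x,y}\Lambda(x,y)\big),
\end{equation}
where $\Lambda(x,y)=F(x)+L(x,y)+B(y)$, and the inner maximum is over
$x\in\Gamma^-$ and $y\in\Gamma^+$ with $x\le y$. The differences
between the terms of (\ref{split}) are functions of $(D,a,b)$.

The cavity formula says that $a$ and $b$ are distributed as under
counting measure, independently of $D$. {\it Let
$\kappa(z)=P(H(z)=L)$. For every set ${\cal A}$ of data and all
integers $0\le a_0,b_0\le A$,}
\begin{equation}\label{cav}
P(D\in{\cal A},\,a=a_0,\,b=b_0)\simeq\kappa(z)\,\pi({\cal A}).
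\end{equation}

To prove this, extend $\Gamma^-$ and $\Gamma^+$ by the two rays. The
values of $F$ on the lower path, those of $B$ on the upper path, and
the matches between the paths depend on three disjoint sets of cells.
We may thus apply (\ref{resample}) to $F$ and $B$ simultaneously,
resampling $\Gamma^\mp$ and the $w$ adjacent bonds of each ray. After
this, $D$ has law $\pi$ and is independent of $(a,b)$.

Move along the left ray towards $z$, and follow the difference between
the running maximum of $H$ and its current value. It evolves by
$y\mapsto\max(0,y-\Delta H)$ and ends at $a$. In the last $w$ steps the
$\Delta H$ are independent differences of two Bernoulli($\rho$)
variables. This chain is the image of the free symmetric walk under the
map which identifies $k$ with $-1-k$. Given the increments which were
not resampled, its starting value $y$ is fixed, and
\[
P(a=a_0)=q(a_0-y)+q(-1-a_0-y),
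\]
where $q$ is the law of the difference of two independent
Binomial$(w,\rho)$ variables. By (\ref{shift}) this is $\simeq$ its
value at $a_0=0$, uniformly in $y$. The same holds for $b$, which is
conditionally independent of $a$. We obtain (\ref{cav}) with
$\kappa(z)$ replaced by $\kappa'=P(a=b=0)$, which depends only on $z$
and $z'$.

To identify $\kappa'$, take $\Gamma^-=\Gamma^+$ with the same
endpoints. Let $\Sigma$ be the walk $H-H(z)$ along this path and
$\Sigma'$ its final value. Under $\pi$ its steps are $\pm1$ with
probability $\sigma$ each, and $0$ otherwise. The variance of $\Sigma'$
is at most $2A$, so $|\Sigma'|\le A$ w.o.p., under $\pi$ and therefore
under $P$. By (\ref{split}), $H(z)=L$ means that $a=0$, that
$\Sigma\le0$ throughout, and that $b\le-\Sigma'$. Thus
\[
\kappa(z)\simeq\kappa'\,E_\pi(1-\Sigma';\ \Sigma\le0)=\kappa' ,
\]
the equality being optional stopping at the first visit of $\Sigma$ to
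$1$. This proves (\ref{cav}).

It remains to normalize $\kappa$. Take for the cavity a single
horizontal bond. The point $z$ is the rightmost maximizer of $H$ on its
horizontal line when $a=b=0$ and $H$ decreases along this bond. This
has probability $\simeq\sigma\kappa(z)$. By (\ref{band}), the sum of
$\kappa(z)$ over the bulk points at any height $j\in[h,N-h]$ is
therefore $(1+o(1))/\sigma$.

We shall use the result in the following form. Let ${\cal A}$ be a set
of triples $(D,a,b)$ with $a,b\le A$, and define its {\it weight} by
\[
\mu({\cal A})=\sum_{a,b\ge0}\pi\{D:(D,a,b)\in{\cal A}\}.
\]
{\it Among all translates of a given cavity with $z$ in the bulk, the
mean number at which ${\cal A}$ occurs is}
\begin{equation}\label{count}
\simeq\frac N\sigma\,\mu({\cal A})
=\frac{n\,\mu({\cal A})}{p(1-\rho)^2}.
\end{equation}

\subsection{The rows outside the bulk.}
\label{ends}

{\it For fixed $d$, the mean number of matches counted by $V_d$ in any
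one row is $O(pw)$.} The first and last $2h$ rows thus contribute
$O(hpw)=O(n^{0.99})$ to $E(V_d)$.

By symmetry it is enough to treat a row $j\le(N+1)/2$. For $0\le i\le N$
with $|i-j|\le r$, put $\tilde H(i)=F(i,j-1)+B(i,j)$. Call $i$
{\it high} if $\tilde H(i)\ge\max\tilde H-d-1$. Since $\tilde H\le L$,
(\ref{band}) shows that w.o.p. every counted match $(ij)$ has $i$ high.
Moreover $\tilde H$ is independent of the matches of row $j$. It
suffices to show that the mean number of high points is $O(w)$.

Let $W_k=[kw,(k+1)w]$. By (\ref{resample}) we may resample the
increments of $B$ at height $j$ in $W_{k-1}$ and $W_{k+1}$. Then erase
$d+2$ uniformly chosen ones in $W_{k-1}$, and create $d+2$ ones at
uniformly chosen empty bonds of $W_{k+1}$. This is possible w.o.p., and
by (\ref{shift}) it preserves the law up to $\simeq$.

Relative to its values on $W_k$, the function $\tilde H$ has nowhere
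increased, and it has decreased by $d+2$ outside the three blocks. If
$W_k$ contained a high point, all maximizers now lie in these blocks.
So the probability that $W_k$ contains a high point is at most $1+o(1)$
times the probability that the leftmost maximizer lies in
$W_{k-1}\cup W_k\cup W_{k+1}$, plus a negligible term. The sum over $k$
is at most $4+o(1)$, as required.

\section{The structure of the LCS graph.}
\label{graph}

\subsection{The number of vertices.}

Take for the cavity a single cell $c$. Let $u,v$ be the increments of
$F$ on its south and west sides, and $u',v'$ those of $B$ on its north
and east sides. A match at $c$ is counted by $V_d$ when
$F(c^-)+1+B(c^+)\ge L-d$. By (\ref{split}) this means that
\begin{equation}\label{cell}
v+u'+a\le d+1,\qquad u+v'+b\le d+1 .
\end{equation}
The first condition allows $d+2-v-u'$ values of $a$, and the second is
similar. The weight is therefore $p(d+2-2\rho)^2$. By (\ref{count}) and
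section \ref{ends},
\[
E(V_d)\sim n\Big(2+\frac d{1-\rho}\Big)^2,
\]
which is (\ref{vert}).

\subsection{Wide ranks are rare.}
\label{wide}

{\it Fix $R\ge2$. The mean number of LCS matches $c$ for which another
LCS match of the same rank lies at a gap $(s,t)$ with
$\max(s,t)>R/\tau$ is at most}
\begin{equation}\label{tight}
(CR^{-1/2}+o(1))\,n .
\end{equation}

Reflection in the antidiagonal exchanges $s$ and $t$, so we may suppose
that $s>k:=\lfloor R/\tau\rfloor$. Let the cavity consist of $c=(ij)$
followed by the $k$ horizontal bonds from $(i,j-1)$ to $z'=(i+k,j-1)$.
An optimal path through the second match visits $(i+s-1,j-t-1)$. It
therefore meets the line of height $j-1$ at $z'$ or to its right, and
\[
H(z')+b=L=F(c^-)+1+B(c^+).
\]
This determines $b$ as a function of $D$, which is at most $A$ w.o.p.
Also $a\le1$ by (\ref{cell}). Finally $H(i,j-1)\ge L-1$, so along the
$k$ bonds $H$ never exceeds its initial value by more than $1$. By the
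reflection principle, the $\pi$-probability of this is the probability
that the walk ends in $[-2,1]$, which is $O((\sigma k)^{-1/2})$. The
weight is thus $O(pR^{-1/2})$. Now (\ref{count}) and section \ref{ends}
give (\ref{tight}).

\subsection{The geometric law.}

Call a {\it run} a sequence of LCS matches of the same rank which are
consecutive in the list of that rank. We show that the weight of a run
is a product over its gaps.

Fix $m\ge2$. Consider cells $c_1,\dots,c_m$ whose successive gaps
$g_i=(s_i,t_i)\ne(0,0)$ have coordinates in $[0,R/\tau]$. Let $Q_i$ be
the rectangle of cells with corner cells $c_i$ and $c_{i+1}$. Let
$\Gamma^-_i$ go from $c_i^-$ down and then right to $c_{i+1}^-$, and
let $\Gamma^+_i$ go from $c_i^+$ right and then down to $c_{i+1}^+$.
The union of the $Q_i$ is a cavity. Its boundary consists of these
pieces, the west and north sides of $c_1$, and the south and east sides
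of $c_m$.

By (\ref{split}), the cells form a run if and only if they are all
matches and the following conditions hold.

a) For each $i$, $F(c_{i+1}^-)=F(c_i^-)$ and $B(c_{i+1}^+)=B(c_i^+)$,
and no other match of $Q_i$ has these same two values. We then write
$\lambda$ for the common value of $F(c_i^-)+1+B(c_i^+)$.

b) $H(z)+a\le\lambda$ and $H(z')+b\le\lambda$.

c) $\Lambda(x,y)\le\lambda$ for all $x\in\Gamma^-$ and $y\in\Gamma^+$
with $x\le y$.

Given a) and b), it is enough to check c) for $x\in\Gamma_i^-$ and
$y\in\Gamma_i^+$ with the {\it same} $i$. Indeed, pairs which involve
$z$ or $z'$ are covered by b). Let $x\in\Gamma_i^-$ and
$y\in\Gamma_k^+$ with $i<k$, and let $j$ be the row of $c_{i+1}$. Then
$x$ has height at least $j-1$ and $y$ has height at most $j$, which
leaves three cases. If their heights are $j-1$ and $j$, then
$F(x)\le F(c_{i+1}^-)$, $B(y)\le B(c_{i+1}^+)$ and $L(x,y)\le1$, so
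that $\Lambda(x,y)\le\lambda$. If both heights are $j$, then
$\Lambda(x,y)\le\Lambda(x,c_{i+1}^+)$. If both are $j-1$, then
$F(x)\le F(c_{i+1}^-)=F(c_k^-)$ and $c_k^-\le y$, so that
$\Lambda(x,y)\le\Lambda(c_k^-,y)$. The case $i>k$ follows by exchanging
rows and columns.

By the recursions for $F$ and $B$, the conditions a) and c) of index
$i$ depend only on the increments along $\Gamma_i^\pm$ and on the
matches of $Q_i$. Given that $c_1,\dots,c_m$ are matches, these
conditions are therefore independent under $\pi$. Let $K(g_i)$ be $p$
times the conditional probability of those of index $i$. It depends
only on $g_i$ and $S$. Condition b) involves only $a$, $b$ and the four
remaining bonds, and as in (\ref{cell}) it contributes $(2-2\rho)^2$.
By (\ref{count}), the mean number of runs with the given gaps which
start in the bulk is
\begin{equation}\label{runs}
\simeq4n\,K(g_1)\cdots K(g_{m-1}).
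\end{equation}

Let $Y_m=\sum_k\max(0,l_k-m+1)$ be the total number of runs of length
$m$, and let $K_R$ be the sum of $K(g)$ over the gaps with coordinates
at most $R/\tau$. A given pair of consecutive matches belongs to at
most $m-1$ runs of length $m$. Summing (\ref{runs}), and using
(\ref{tight}) and section \ref{ends}, we get
\begin{equation}\label{Ym}
\frac{E(Y_m)}{4n}=(1+o(1))K_R^{m-1}+O(mR^{-1/2})+o(1).
\end{equation}
We do not need to sum $K$ directly. Indeed $Y_1=V_0$ and $Y_2=V_0-L$,
whose means are $4n+o(n)$ and $4n(1-\theta)+o(n)$ by (\ref{vert}) and
(\ref{length}). The case $m=2$ of (\ref{Ym}) now gives
\begin{equation}\label{mass}
K_R=1-\theta+O(R^{-1/2})+o(1).
\end{equation}
Letting $N$ and then $R$ tend to infinity, we obtain
$E(Y_m)=4n(1-\theta)^{m-1}+o(n)$ for every $m\ge1$. Since
$X_m=Y_m-2Y_{m+1}+Y_{m+2}$,
\begin{equation}\label{Xm}
E(X_m)=4n\theta^2(1-\theta)^{m-1}+o(n).
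\end{equation}
Together with (\ref{length}), this proves (\ref{geom}).

The case $m=1$ offers a check. A match is alone in its rank exactly
when erasing it decreases $L$, so Russo's formula gives
$E(X_1)=p\,dE(L)/dp$. Formal differentiation of $2\rho N$ yields
$4n\theta^2$, in agreement with (\ref{Xm}).

\subsection{The law of the gaps.}

In this subsection $S$ is fixed. Then $K$ does not depend on $N$, and
by (\ref{mass}) its total mass is $1-\theta$. A run is a whole rank
when it can be extended at neither end. By (\ref{runs}) and
(\ref{tight}), requiring an extension at a given end multiplies the
asymptotic count by $1-\theta$. By inclusion and exclusion, the mean
number of ranks with gaps $g_1,\dots,g_{m-1}$ is
$4n\theta^2\prod K(g_i)+o(n)$. This proves (\ref{gaps}).

To describe $K$, let $q_{s,t}$ be the law of the difference of
independent Binomial$(s,\rho)$ and Binomial$(t,\rho)$ variables.
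{\it The renewal function $U=\sum_{k\ge1}K^{*k}$ is given, for
$(s,t)\ne(0,0)$, by}
\begin{multline}\label{U}
U(s,t)=p\,\big[\,q_{s,t}(0)^2\\
-q_{s+1,t-1}(2)\,q_{s-1,t+1}(-2)\,\big],
\end{multline}
{\it where the second term is omitted if $st=0$.} The relation
$K=U-K*U$ then determines $K$ recursively.

By (\ref{runs}), the mean number of pairs $c,c'$ of LCS matches with
the same rank and gap $(s,t)$ is $4nU(s,t)+o(n)$. We count these pairs
again. If $st=0$, conditions a) and c), without the restriction on
other matches, say that $2(s+t)$ increments vanish. This gives
(\ref{U}) in that case.

If $s,t\ge1$, let the cavity consist of $c$, $c'$ and a path from the
south-east corner of $c$ to the north-west corner of $c'$. This path
has $s-1$ horizontal and $t-1$ vertical bonds. Along it, the walks
\[
Z_1=F-F(c^-),\qquad Z_2=2+B(c^+)-B
\]
have independent steps with the same law under $\pi$. They start from
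$u$ and $2-v'$, where $u,v'$ are the increments on the south and east
sides of $c$. They must end at $v$ and $2-u'$, where $v,u'$ are the
increments on the west and north sides of $c'$. A directed path which
avoids the rays and the connecting path crosses $c$ or $c'$ diagonally.
So apart from b), the only further condition is $H\le\lambda$ on the
connecting path, that is $Z_1<Z_2$ throughout.

The difference $Z_2-Z_1$ moves by at most $1$ at each step. Exchanging
the two walks after their first meeting, as in \cite{KM}, shows that
the required probability is
\[
q(v-u)\,q(v'-u')-q(2-u-u')\,q(v+v'-2),
\]
where now $q=q_{s-1,t-1}$. Its average over $u,v,u',v'$ is the bracket
in (\ref{U}). The two matches and condition b) contribute
$p^2(2-2\rho)^2$ to the weight, and (\ref{count}) gives (\ref{U}).

\subsection{The number of edges.}

Two matches $c\prec c'$ form an edge if and only if
$F(c^-)+2+B(c'^+)=L$. Write $c'=c+(s,t)$ with $s,t\ge1$.

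We first discard long edges. For an edge, $F$ has at most one nonzero
increment on the $s$ bonds to the right of $c^-$, and $B$ has at most
one on the $s$ bonds to the right of $c^+$. Wherever $c$ lies in the
band (\ref{band}), we can apply (\ref{resample}) to one of $F$ and $B$.
So w.o.p. every edge has $s<\ell:=\lceil\ln^2N/\tau\rceil$, and by
symmetry $t<\ell$. Also, w.o.p. no $\ell\times\ell$ square of the array
contains more than $\ln^5N$ matches. By section \ref{ends}, the mean
number of edges starting in the first or last $2h$ rows is $o(n)$.

Now take for the cavity the rectangle with corner cells $c$ and $c'$,
numbered $(1,1)$ and $(s+1,t+1)$. Regard the nonzero increments on its
boundary, as well as its matches, as items collected by a path. The
pair is an edge when no term of (\ref{split}) exceeds
$F(c^-)+2+B(c'^+)$. Let $u_k$ be the increments of $F$ on the south
side and $v'_k$ those of $B$ on the east side. Put
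$\bar u=u_1+\dots+u_s$ and $\bar v=v'_2+\dots+v'_{t+1}$. The following
conditions are necessary.

a) The $(s-1)(t-1)$ inner cells contain no match.

b) $\bar u\le1$, and if $u_k=1$ there is no match $(k',1)$ with
$k<k'\le s$.

c) $\bar v\le1$, and if $v'_k=1$ there is no match $(s+1,k')$ with
$2\le k'<k$.

d) If $\bar u=\bar v=1$, the cell $(s+1,1)$ is not a match.

e) $\bar u+u_{s+1}+v'_1+\bar v+b\le2$.

So are the mirror images of b)--e) on the north-west side, which
involve disjoint variables. Together these conditions are sufficient.
By a)--c) and their mirror images, a path collects at most one item
which can precede $c'$, and at most one which can follow $c$. The only
other items are $u_{s+1}$, $v_1'$, the cell $(s+1,1)$ and their mirror
images. Paths which use these items, or the rays, are covered by d), e)
and their mirror images.

Put $\beta_s=(1-(1-p)^s)/\tau$. Under $\pi$, the probability that
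$\bar u=0$ is $(1-\rho)^s$, and the probability that $\bar u=1$ and b)
holds is $(1-\rho)^s\beta_s$. The same holds for $\bar v$ with $t$ in
place of $s$. The mean number of values of $b$ allowed by e) is
$3-2\rho$, $2-2\rho$ or $(1-\rho)^2$, according as $\bar u+\bar v$ is
$0$, $1$ or $2$. So b)--e) contribute to the weight the factor
\begin{multline*}
\Phi_{st}=(1-\rho)^{s+t}\big[\,3-2\rho+2(1-\rho)(\beta_s+\beta_t)\\
+(1-p)(1-\rho)^2\beta_s\beta_t\,\big].
\end{multline*}
The total weight is $p^2(1-p)^{(s-1)(t-1)}\Phi_{st}^2$. By
(\ref{count}), the mean number of edges is asymptotic to $e_Sn$, where
\begin{equation}\label{eS}
e_S=\tau^2(1+\tau)^2\sum_{s,t\ge1}(1-p)^{(s-1)(t-1)}\,\Phi_{st}^2 .
\end{equation}
Here the terms with $\max(s,t)\ge\ell$ have a negligible sum, because
\begin{equation}\label{dom}
\Phi_{st}\le4e^{-\rho(s+t)}(1+\tau s)(1+\tau t).
\end{equation}
This proves iv).

\section{The case of random permutations.}
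\label{permutations}

As $S\to\infty$ we have $\theta\to1/2$, and (\ref{eS}) becomes a
Riemann sum of mesh $\tau$. By (\ref{dom}) it converges to
\[
\int_0^\infty\!\!\int_0^\infty e^{-st-2s-2t}(3+2s+2t+st)^2\,ds\,dt .
\]
Substituting $x=(s+2)(t+2)$ and integrating by parts turns this into
\begin{multline*}
\int_4^\infty(x-1)^2e^{4-x}\ln(x/4)\,dx\\
=\int_4^\infty\Big(x+\frac1x\Big)e^{4-x}\,dx=e_\infty .
\end{multline*}

Given $\nu$, take $N=\nu^5$ and $S=\nu^9=N^{9/5}$, so that
$n=\sqrt\nu$. The asymptotics stated in v) hold for this Bernoulli
Matching model by section \ref{graph}. We show that they survive
conditioning on the event that the total number $M$ of matches equals
its mean $\nu$.

This event has probability of order $\nu^{-1/2}$, so negligible events
remain negligible. By (\ref{band}), under either law our statistics are
w.o.p. unchanged if we erase the matches with $|i-j|>r$. The remaining
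cells form a fraction $\epsilon$ of the array, of order $n^{-0.09}$.
Let $M'$ be the number of erased matches. At a configuration with $k$
remaining matches, the conditioned law of the remaining matches has
density
\[
P(M'=\nu-k)/P(M=\nu)
\]
with respect to the unconditioned law. Now w.o.p.
$|k-\epsilon\nu|\le\sqrt{\epsilon\nu}\,\ln N=o(\sqrt\nu)$. For such $k$
the density is $1+o(1)$, by the local limit theorem for binomial laws.
Our statistics are nonnegative and at most $N^4$, so their means keep
the same asymptotics.

Finally, given $M=\nu$, two matches share a row or a column with
probability $O(\nu^2/N)=O(\nu^{-3})$, while our statistics are at most
$\nu^2$. When no two do, the relative order of the matches is that of a
uniform permutation. This proves v).

\section{Concluding remarks.}

We have found that in the Bernoulli Matching model the LCS matches of a
typical rank form a terminating renewal sequence. In particular a
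typical rank is narrow. By (\ref{tight}), the limiting fraction of
ranks with Manhattan diameter above $2R\sqrt S$ is $O(R^{-1/2})$. The
mean width of the LCS graph was seen in \cite{BdM} to grow with $N$ for
random strings. In the Bernoulli Matching model, any such growth must
come from rare, very wide ranks.

Our results have two limitations. First, they concern averages over the
disorder. We expect $X_m/L$ and $V_d/N$ to be self-averaging, but we
have not proved it. Second, the monotonicity (\ref{mono}) uses the
independence of the matches, so nothing is proved here for the Random
String model. It would be interesting to know whether its distribution
$\Pi_S$ is also geometric, and whether it tends to $2^{-m}$ as the
alphabet grows.

\end{document}
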